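# Skeletal Points Barely Beat DBRS on Uniform High-Dimensional Data of Moderate Density, in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The clustering method DBRS makes region queries at random unclassified points. It does so in place of querying the skeletal points, a smallest set of core points whose neighborhoods cover the clusters. We determine how much this loses on uniform data in high dimension. The data form a Poisson process on a $d$-dimensional torus whose volume is that of $V$ neighborhoods, with $\Delta$ points per neighborhood on average. We assume that $d,\Delta\to\infty$, $\Delta\le e^{d/4000}$ and $\mathit{MinPts}\le\Delta/2$, that a ball of radius $2\,\mathit{Eps}$ fits in the torus, and that all points have the same non-spatial property. For every norm, the number of skeletal points is then $V(\ln\Delta-2\ln\ln\Delta+o(1))$ with high probability, while DBRS makes $V(\ln\Delta+o(1))$ queries in expectation. No method that retrieves the clusters by queries of radius *Eps* at data points can save more than a fraction $(2+o(1))\ln\ln\Delta/\ln\Delta$. The main step shows that no subset of such a dataset covers noticeably more space than a random subset of the same size, even when the neighborhoods can tile space. An example shows that some upper limit on $\Delta$ is necessary.

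## 1. Introduction

A ***region query*** returns all data points within distance *Eps* of a given data point. Such queries are the main cost of density-based clustering. DBSCAN [1] makes one at every point. Wang and Hamilton [2] observed that a cluster is covered by the neighborhoods of far fewer points, and they called a smallest such set of core points the ***skeletal points***. Because these are hard to compute, their algorithm DBRS repeatedly queries a random point that has not yet been classified.

We ask how many queries a perfect choice would save on a single uniform cluster. Suppose that the cluster has the volume of $V$ neighborhoods and that a neighborhood contains $\Delta$ points on average. Counting shows that about $V$ queries are necessary. In the range that we study, DBRS makes about $V\ln\Delta$.

There are two reasons to expect that much of this factor $\ln\Delta$ can be removed. First, a dense dataset offers many possible centers for each query, so one can look for neighborhoods that overlap little. Secondly, for some distance functions geometry forces no overlap at all. The neighborhoods of the maximum norm are cubes, and cubes tile space.

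In this paper, we show that in high dimension almost none of the factor can be removed, and we find how much can.

**Theorem 1** Let $d\to\infty$. For each $d$, take any norm on $\mathbb R^d$ and a uniform dataset as in Definition 1. Assume that $\Delta\to\infty$, $\Delta\le e^{d/4000}$ and $\mathit{MinPts}\le\Delta/2$. Fix $\gamma\in(0,1]$.

1. With probability tending to 1, every set of data points whose neighborhoods contain all core points has more than $V(\ln\Delta-2\ln\ln\Delta-\gamma)$ members.
2. With probability tending to 1, the number of skeletal points is at most $V(\ln\Delta-2\ln\ln\Delta+2\gamma)$.
3. The expected number of region queries made by DBRS is $V(\ln\Delta+o(1))$.

Part (1) is a property of the dataset, so it applies even to an algorithm that knows all coordinates and has unlimited time. Together, the three parts show that the best possible saving over DBRS is $2\ln\ln\Delta+o(1)$ queries per neighborhood volume.

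Section 2 reviews earlier work. Section 3 proves a covering inequality that holds for all subsets of a uniform dataset at once. Section 4 proves Theorem 1. Section 5 gives a much denser dataset on which DBRS is far from optimal, and Section 6 concludes.

## 2. Related Work

### 2.1 Domination and Covering

When all points are core points, a set of skeletal points is a minimum dominating set of the neighborhood graph. For random geometric graphs in the plane, Bonato et al. [3] found the order of magnitude of its size. Mitsche and Penrose [4] proved limit theorems in every fixed Euclidean dimension. In their dense limit, the size is asymptotic to $V$ times the optimal covering density of the ball, so there is no factor $\ln\Delta$.

The expression $\ln\Delta-2\ln\ln\Delta$ is known from the domination number of Erdős–Rényi graphs [5, 6]. There, independence of the edges gives every set of a given size the same chance of covering a further vertex. In a geometric graph this chance depends on how the set is arranged, which is the difficulty addressed here.

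For Euclidean balls with arbitrary centers, Erdős, Few and Rogers [7] showed that an arrangement of density 1 covers at most about 92.3% of a space of high dimension. Hoehner and Kur [8] obtained the sharp proportion $1-1/e$ for antipodal arrangements of $N$ equal spherical caps, where $N\to\infty$ and $\ln N=o(\sqrt d)$. No such statement holds for cubes. Our inequality restricts the centers to a random dataset. In return it holds for every norm and has an exponentially small error. We know of no earlier lower bound on the number of skeletal points, valid for all norms, that exceeds the counting bound by an unbounded factor.

### 2.2 Random Greedy Selection

With $\mathit{MinPts}=1$, the points queried by DBRS form a random greedy independent set. Its density $\ln(1+\Delta)/\Delta$ in Erdős–Rényi graphs is classical [9], and bounds for geometric graphs appear in [10]. Our proof of part (3) adapts the local recursion of Nguyen and Onak [11], analyzed by Yoshida, Yamamoto and Ito [12]. We claim no novelty for that method. The contributions of this paper are parts (1) and (2) and Theorem 2 below.

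### 2.3 Sampling Arguments

The proof of Theorem 2 borrows three ideas. Estimating marginal gains from a sample, and taking a union bound over samples, comes from the subsampling of constraint problems [13, 14]. Replacing a subset of a sparse random set by a bounded density comes from transference arguments such as [15]. Sharp convolution inequalities were used to control distances in arbitrary norms in [16]. In our setting a location may lie in exponentially many neighborhoods, so the constraints do not have bounded arity. We deal with this by a parity estimator and by exchanging one point at a time.

## 3. Coverage by Subsets of a Uniform Dataset

### 3.1 Basic Concepts

Let $B$ be the closed ball of radius *Eps* about the origin in the given norm. We rescale space so that $\operatorname{vol}B=1$.

**Definition 1** Let $T=\mathbb R^d/\Lambda$, where $\Lambda$ is a lattice whose translates of $2B$ have disjoint interiors, and let $V=\operatorname{vol}T$. A ***uniform dataset*** $D$ is a Poisson process of intensity $\Delta$ on $T$, all of whose points have the same non-spatial property.

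Thus $V\ge2^d$. As in the theoretical section of [2], purity plays no role.

**Definition 2** A point $z\in D$ is a ***core point*** if its neighborhood $D\cap(z+B)$ has at least *MinPts* members. A point in the neighborhood of no core point is ***noise***. The ***number of skeletal points*** is the least number of core points whose neighborhoods contain all points that are not noise.

**Definition 3** The ***uncovered region*** of a finite set $S\subseteq T$ is $U(S)=T\setminus\bigcup_{z\in S}(z+B)$. The ***parity function*** of $S$ is $\chi_S(x)=(-1)^{|S\cap(x+B)|}$.

A uniformly random subset of a nonempty set is equally likely to have odd or even size. So if $H$ is a uniformly random subset of $S$, then
$$\mathbb E\,\chi_H(x)=\mathbf 1_{U(S)}(x).\tag{1}$$

Unless stated otherwise, integrals and $L^2$ norms are over $T$. We write
$$Kf(y)=\int_{y+B}f,\qquad I(x)=\operatorname{vol}(B\cap(x+B)),\qquad\omega=\int I^2.$$
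The operator $K$ is self-adjoint, preserves integrals, and does not increase $L^2$ or $L^\infty$ norms. We assume throughout that $d$ is large, and *w.h.p.* means with probability tending to 1 as $d\to\infty$. We fix
$$\varepsilon=e^{-d/1000},\qquad\delta=\varepsilon^{15},\qquad\beta=\varepsilon^{26},\qquad M=\varepsilon^{-27}.$$
The assumption $\Delta\le e^{d/4000}$ then reads $\Delta\le\varepsilon^{-1/4}$.

We use the following form of the Efron–Stein inequality [17]. If changing the $j$th of several independent variables changes a function by at most $c_j$, then the variance of the function is at most $\frac14\sum_j c_j^2$.

**Lemma 1** For every norm, $\omega\le e^{-d/4}=\varepsilon^{250}$.

Proof: Since $2B$ embeds in $T$ up to a null set, we may compute in $\mathbb R^d$. There, $\omega=\|\widehat{\mathbf 1_B}\|_4^4$ by Plancherel's theorem. The sharp Hausdorff–Young inequality [18] states that $\|\hat f\|_4^4\le(4/3^{3/2})^d\|f\|_{4/3}^4$. Finally, $4/3^{3/2}<0.77<e^{-1/4}$. ♦

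**Lemma 2** The family $\{K\lambda:0\le\lambda\le M\}$ has a subset $\mathcal N$ of size at most $e^{\varepsilon^2V}$ such that every member of the family is within $L^2$ distance $\delta\sqrt V$ of $\mathcal N$.

Proof: The operator $K^2$ has kernel $I(x-y)$, so the fourth powers of the eigenvalues of $K$ sum to $V\omega$. Let $\theta=\delta/(4M)=\varepsilon^{42}/4$. The eigenfunctions whose eigenvalues exceed $\theta$ in absolute value span a space of dimension $k\le V\omega/\theta^4\le256\varepsilon^{82}V$.

Every member of the family has norm at most $M\sqrt V$ and lies within $\theta M\sqrt V=\delta\sqrt V/4$ of this space. A subset with pairwise distances above $\delta\sqrt V$ therefore projects to points with pairwise distances above $\delta\sqrt V/2$. By comparing volumes, it has at most $(1+4M/\delta)^k\le e^{\varepsilon^2V}$ members. Let $\mathcal N$ be a maximal such subset. ♦

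### 3.2 Exchanging Points for Densities

Our plan is to replace the chosen data points, one at a time, by thinly spread densities of mass 1. The replacement can fail only if every chosen point is more useful than almost every location in $T$. By (1), a random half of the chosen points would then confine many of the others to a very small set. A random dataset contains no large configuration of this kind.

Part (1) of Theorem 1 needs this argument for one set, while part (2) needs it for three sets together. We therefore fix a multilinear polynomial $\psi(t_1,t_2,t_3)$ whose coefficients have absolute values summing to at most 1. The case $\psi=t_1$ shows all the ideas. Let $\psi_i$ be the sum of the terms of $\psi$ that contain $t_i$. On $[-1,1]^3$, each $\psi_i$ is at most 1 in absolute value and is 1-Lipschitz in each variable.

**Definition 4** Given $i\in\{1,2,3\}$, finite sets $H_1,H_2,H_3\subseteq T$ and functions $w_1,w_2,w_3\in\mathcal N$, their ***score*** is the function
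$$h=K\big[\psi_i(\chi_{H_1}e^{-w_1},\chi_{H_2}e^{-w_2},\chi_{H_3}e^{-w_3})\big].$$
Its ***threshold*** is the least $\tau$ with $\operatorname{vol}\{h>\tau\}\le\beta V$, and its ***peak set*** is $\{h>\tau\}$.

By the minimality of $\tau$, we also have $\operatorname{vol}\{h\ge\tau\}\ge\beta V$.

**Lemma 3** If $1\le\Delta\le\varepsilon^{-1/4}$, then w.h.p. the following hold.

(a) $|D|\le2\Delta V$.

(b) $\sum I(z-z')^2\le\varepsilon^4V$, where the sum is over ordered pairs of distinct data points.

(c) $\int|D\cap(x+B)|^2\,dx\le V/\varepsilon$.

(d) Let $H_1,H_2,H_3,R$ be any disjoint subsets of $D$ with $|R|\ge\varepsilon V/12$ and $|H_1|+|H_2|+|H_3|\le12|R|$. Then $R$ is not contained in the peak set of any score formed from $H_1,H_2,H_3$.

Proof: Part (a) follows from Chebyshev's inequality. The quantities in (b) and (c) have expectations $\Delta^2\omega V$ and $(\Delta^2+\Delta)V$, so these parts follow from Markov's inequality.

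For (d), fix $i,w_1,w_2,w_3$ and $r=|R|$. The peak set has volume at most $\beta V$ and does not depend on $R$. By the Mecke formula for Poisson processes, the expected number of violating choices is at most
$$\frac{(\beta\Delta V)^r}{r!}\sum_{j\le12r}\frac{(3\Delta V)^j}{j!}.$$
The first factor is at most $(12e\beta\Delta/\varepsilon)^r$. The sum is at most $\varepsilon^{-24r}\exp(3\varepsilon^2\Delta V)\le\varepsilon^{-24r}e^r$. The product is therefore at most $(12e^2\varepsilon^{3/4})^r\le e^{-r}$. Hence (d) fails with probability at most
$$3e^{3\varepsilon^2V}\sum_{r\ge\varepsilon V/12}e^{-r},$$
which tends to 0. ♦

**Definition 5** A ***state*** consists of disjoint sets $S_1,S_2,S_3\subseteq D$ and bounded functions $\lambda_1,\lambda_2,\lambda_3\ge0$. Its ***value*** is
$$\int\psi\big(\mathbf 1_{U(S_1)}e^{-K\lambda_1},\ \mathbf 1_{U(S_2)}e^{-K\lambda_2},\ \mathbf 1_{U(S_3)}e^{-K\lambda_3}\big).$$

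**Lemma 4** Suppose that $\Delta\le\varepsilon^{-1/4}$ and that (a)–(d) hold. Consider a state with all $\lambda_i\le M$ and with $s=|S_1|+|S_2|+|S_3|\ge\varepsilon V$. There are an index $i$, a point $z\in S_i$ and a function $0\le\mu\le1/(\beta V)$ with $\int\mu=1$, such that deleting $z$ from $S_i$ and adding $\mu$ to $\lambda_i$ increases the value by at most $4\varepsilon$.

Proof: We may assume that $S_1$ is the largest of the three sets, and we take $i=1$. The proof has four steps.

*Step 1: the effect of an exchange.* Let $F$ be the integrand of Definition 5 with $\psi_1$ in place of $\psi$. For $z\in S_1$, let $F^z$ be the same function after $z$ is deleted. Then $|F^z|\le1$ and $F=F^z(1-\mathbf 1_{z+B})$. Put $g(z)=KF^z(z)$. The exchange increases the value by
$$\int(F^ze^{-K\mu}-F)=g(z)-\int F^z(1-e^{-K\mu}).\tag{2}$$
We have $0\le K\mu\le1/(\beta V)$ and $\int K\mu=1$. In the last integral, replacing $1-e^{-K\mu}$ by $K\mu$ causes an error of at most $1/(\beta V)$. So does then replacing $F^z$ by $F$. The increase is thus at most
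$$g(z)-\int\mu\,KF+\frac2{\beta V}.\tag{3}$$

*Step 2: rounding the densities.* Choose $w_j\in\mathcal N$ within $\delta\sqrt V$ of $K\lambda_j$, and put $f=\sum_j|K\lambda_j-w_j|$. Then $\|f\|_2\le3\delta\sqrt V$. Define $\tilde F$ and $\tilde F^z$ by using $w_j$ in place of $K\lambda_j$. They differ pointwise from $F$ and $F^z$ by at most $f$. By (c) and the Cauchy–Schwarz inequality,
$$\sum_{z\in D}Kf(z)=\int f(x)\,|D\cap(x+B)|\,dx\le3\delta\varepsilon^{-1/2}V\le\varepsilon^3V.$$
Hence $K\tilde F^z(z)\ge g(z)-\varepsilon$ for all but at most $\varepsilon^2V$ points $z\in S_1$.

*Step 3: sampling.* Let $H$ be a uniformly random subset of $S_1\cup S_2\cup S_3$, and put $H_j=H\cap S_j$. Let $h$ be the score formed from $i=1$, the sets $H_j$ and the functions $w_j$. The three sets $H_j$ are independent and $\psi_1$ is multilinear, so (1) gives
$$\mathbb Eh=K\tilde F,\qquad\mathbb E[h(z)\mid z\notin H]=K\tilde F^z(z)\quad(z\in S_1).$$
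Changing whether a point $z'$ belongs to $H$ changes $h(y)$ by at most $2I(y-z')$. By the Efron–Stein inequality,
$$\mathbb E\|h-K\tilde F\|_2^2\le s\omega,\qquad\operatorname{Var}(h(z)\mid z\notin H)\le\sum_{z'\in D\setminus\{z\}}I(z-z')^2.$$

Define
$$R=\{z\in S_1\setminus H:\ h(z)\ge g(z)-2\varepsilon\}.$$
Step 2, Chebyshev's inequality and (b) give $\mathbb E|R|\ge s/6-2\varepsilon^2V\ge s/6-2\varepsilon s$. By (a), the probability that $\|h-K\tilde F\|_2>\delta\sqrt V$ is at most $2\Delta\omega/\delta^2\le\varepsilon$. Such outcomes contribute at most $\varepsilon s$ to $\mathbb E|R|$. Since also $\|K\tilde F-KF\|_2\le3\delta\sqrt V$, we can fix $H$ with
$$|R|\ge s/12\qquad\text{and}\qquad\|h-KF\|_2\le4\delta\sqrt V.$$

*Step 4: choosing the exchange.* Let $\tau$ be the threshold of $h$. By (d), some $z\in R$ has $h(z)\le\tau$, and so $g(z)\le\tau+2\varepsilon$. Let $\mu$ be the uniform probability density on $\{h\ge\tau\}$. Then $\mu\le1/(\beta V)$ and $\|\mu\|_2\le(\beta V)^{-1/2}$. Therefore
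$$\int\mu\,KF\ge\tau-4\delta/\sqrt\beta=\tau-4\varepsilon^2.$$
Now (3) is at most $2\varepsilon+4\varepsilon^2+2/(\beta V)\le4\varepsilon$. ♦

### 3.3 The Covering Inequality

**Theorem 2** Let $D$ be a uniform dataset, in any norm, with $1\le\Delta\le e^{d/4000}$, and fix $\psi$ as in Section 3.2. W.h.p., for all disjoint $S_1,S_2,S_3\subseteq D$ there are functions $u_1,u_2,u_3\ge0$ with $\int u_i=|S_i|$ such that
$$\int\psi(\mathbf 1_{U(S_1)},\mathbf 1_{U(S_2)},\mathbf 1_{U(S_3)})\ \ge\ \int\psi(e^{-u_1},e^{-u_2},e^{-u_3})-e^{-d/2000}V.$$
In particular, w.h.p. every $S\subseteq D$ satisfies
$$\frac{\operatorname{vol}U(S)}V\ \ge\ e^{-|S|/V}-e^{-d/2000}.\tag{4}$$

Proof: Assume (a)–(d). Start with all $\lambda_i=0$, and apply Lemma 4 until fewer than $\varepsilon V$ points remain. There are at most $2\Delta V$ steps, so the functions $\lambda_i$ never exceed $2\Delta/\beta\le M$.

Then exchange each remaining point for the constant function $\mu=1/V$. By (2), each of these exchanges increases the value by at most 2. The total increase is at most $8\varepsilon\Delta V+2\varepsilon V\le\sqrt\varepsilon\,V$. All three sets are now empty, and we take $u_i=K\lambda_i$.

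For (4), take $\psi=t_1$ and apply Jensen's inequality. ♦

A set of $q$ independent uniform points leaves an expected fraction $(1-1/V)^q\le e^{-q/V}$ uncovered. So (4) is sharp up to its error term.

## 4. Theoretical Comparison of DBRS and Skeletal Points

In Sections 4.1 and 4.2 we make the assumptions of Theorem 1, and implied constants may depend on $\gamma$. Note that $e^{-d/2000}\le\Delta^{-2}$.

A Poisson variable of mean $\Delta$ is below $\Delta/2$ with probability at most $e^{-\Delta/8}$. The expected number of non-core points is therefore at most $\Delta Ve^{-\Delta/8}$. Hence, w.h.p.,
$$\text{at most }V/\Delta^2\text{ data points are not core points.}\tag{5}$$

### 4.1 The Lower Bound

Proof of Theorem 1(1): Let $q=\lfloor V(\ln\Delta-2\ln\ln\Delta-\gamma)\rfloor$, and put
$$m=\Delta V(e^{-q/V}-\Delta^{-2})=(e^\gamma+o(1))V\ln^2\Delta.$$
By (4), w.h.p. every $q$-subset $S$ of $D$ has $\Delta\operatorname{vol}U(S)\ge m$.

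We count the $q$-subsets that satisfy this inequality and have at most $V$ data points in $U(S)$. By the Mecke formula and the Poisson tail bound, their expected number is at most
$$\frac{(\Delta V)^q}{q!}\,e^{-m}\Big(\frac{em}V\Big)^V\le\exp\big((1-e^\gamma+o(1))V\ln^2\Delta\big).$$
Here we used $(\Delta V)^q/q!\le\Delta^q$, which holds because $q\ge eV$. The bound tends to 0.

W.h.p. $|D|\ge q$, so any smaller subset extends to a $q$-subset. Thus w.h.p. every set of at most $q$ data points leaves more than $V$ data points uncovered. By (5), one of them is a core point. ♦

### 4.2 A Matching Set of Skeletal Points

Now let $q=\lceil V(\ln\Delta-2\ln\ln\Delta+\gamma)\rceil$, $\rho=q/V$, and
$$a=e^{-\rho}=(e^{-\gamma}+o(1))\frac{\ln^2\Delta}\Delta.$$
Split $D$ at random into two independent Poisson processes. The ***candidates*** have intensity $\Delta_0=\Delta/\ln^3\Delta$, and the other points are the ***targets***. W.h.p. there are between $\Delta_0V/2$ and $2\Delta_0V$ candidates, and there are at most $\Delta V$ targets.

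**Definition 6** A set $S$ of $q$ candidates is ***typical*** if $|\operatorname{vol}U(S)-aV|\le aV/\Delta$ and $U(S)$ contains at most $V/\sqrt{\ln\Delta}$ candidates.

**Lemma 5** W.h.p. the candidates have the following two properties.

(i) At least half of their $q$-subsets are typical.

(ii) Any typical sets $S,S'$ with $|S\cap S'|=j$ satisfy
$$\operatorname{vol}(U(S)\cap U(S'))\le aV\big(e^{\gamma/2}j/q+O(a)\big).$$

Proof: (i) Condition on the number of candidates, in the range above. A random $q$-subset $S$ then consists of independent uniform points. The volume of $U(S)$ has mean $V(1-1/V)^q=aV(1+O(\rho/V))$. Its variance is at most $q$, by the Efron–Stein inequality. Since $V\ge2^d$, the first condition of Definition 6 fails with probability $o(1)$.

The expected number of candidates in $U(S)$ is at most $2\Delta_0Va\le2V/\ln\Delta$, so the second condition also fails with probability $o(1)$. Now apply Markov's inequality to the fraction of subsets that are not typical.

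(ii) Put $\zeta=\gamma/6$ and $A=3/\zeta^2$. Apply Theorem 2 to the candidates, with
$$\psi=\frac{At_1t_2+At_1t_3-t_1t_2t_3}{2A+1}$$
and with $S_1=S\cap S'$, $S_2=S\setminus S'$, $S_3=S'\setminus S$. From the resulting functions $u_i$, define
$$x=u_1+u_2-\rho,\qquad y=u_1+u_3-\rho,\qquad E=e^{\rho-u_1-u_2-u_3}.$$
Both $x$ and $y$ have integral 0. Let $\varphi(t)=e^{-t}-1+t\ge0$, so that $\int e^{-x}=V+\int\varphi(x)$, and likewise for $y$. Since $S$ and $S'$ are typical, Theorem 2 rearranges to
$$\operatorname{vol}(U(S)\cap U(S'))\le a\int\big(E-A\varphi(x)-A\varphi(y)\big)+\frac{2AaV}\Delta+\frac{(2A+1)V}{\Delta^2}.\tag{6}$$

We bound the integrand pointwise. Where $|x|\ge\zeta$, we have
$$e^x\varphi(x)=\int_0^xte^t\,dt\ge e^{-\zeta}\zeta^2/2\ge\zeta^2/3.$$
Hence $A\varphi(x)\ge e^{-x}\ge E$, and the integrand is at most 0. The same holds where $|y|\ge\zeta$.

Everywhere else, $0\le u_1\le\rho+\zeta$. Convexity of the exponential on this interval gives
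$$E=e^{-x-y}e^{u_1-\rho}\le e^{2\zeta}\Big(a+\frac{e^\zeta u_1}{\rho+\zeta}\Big)\le e^{\gamma/2}\Big(a+\frac{u_1}\rho\Big).$$
Since $\int u_1=j$, the integral in (6) is at most $e^{\gamma/2}V(a+j/q)$. The last two terms of (6) are $O(a^2V)$. ♦

We next use a second moment bound followed by concentration, a standard combination for random graphs. The concentration result is Bousquet's inequality [19], in the following form. Let $\xi_1,\dots,\xi_n$ be independent and identically distributed. Let $Y=\max_f\sum_kf(\xi_k)$, over a finite family of functions with $|f|\le1$, mean 0 and variance at most $\sigma^2$. Then, for every $t>0$,
$$\Pr\Big(Y\ge\mathbb EY+\sqrt{2t(n\sigma^2+2\mathbb EY)}+t/3\Big)\le e^{-t}.\tag{7}$$

Proof of Theorem 1(2): Condition on candidates that satisfy Lemma 5 and number at least $\Delta_0V/2$. Condition also on the number $n\le\Delta V$ of targets. The targets are then independent uniform points. Write $p_S=\operatorname{vol}U(S)/V$, and let $Z$ be the least number of targets in $U(S)$ over all typical $S$.

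*Step 1: the event $Z=0$ is not too rare.* Define
$$X=\sum_{S\text{ typical}}\frac{\mathbf 1[U(S)\text{ contains no target}]}{(1-p_S)^n}.$$
Then $\mathbb EX$ is the number of typical sets. Consider typical $S,S'$ with $|S\cap S'|=j$, and put $p=\operatorname{vol}(U(S)\cap U(S'))/V$. By Lemma 5(ii), their contribution to $\mathbb EX^2$ is
$$\Big(\frac{1-p_S-p_{S'}+p}{(1-p_S)(1-p_{S'})}\Big)^n\le e^{(1+o(1))np}\le\Delta^{bj}\exp\big(O(V\ln^4\Delta/\Delta)\big),$$
where $b=e^{-\gamma/3}<1$.

Let $J$ be the size of the intersection of two independent uniform $q$-subsets of the candidates. Then $\mathbb E\binom Jk\le\binom qk(2q/(\Delta_0V))^k$. Expanding $(1+\Delta^b)^J$ gives
$$\mathbb E\,\Delta^{bJ}\le\exp\Big(\frac{2q^2\Delta^b}{\Delta_0V}\Big)=\exp\big(O(V\Delta^{b-1}\ln^5\Delta)\big).$$
By Lemma 5(i), at least a quarter of all pairs of $q$-subsets are pairs of typical sets. So, for large $d$,
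$$\Pr(Z=0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}>e^{-t},\qquad\text{where }t=V\Delta^{-(1-b)/2}.$$

*Step 2: $Z$ is usually small.* Apply (7) to the functions $p_S-\mathbf 1_{U(S)}$ for typical $S$. Put $\nu=na\le V\ln^2\Delta$. By Definition 6,
$$\nu(1-1/\Delta)-Z\le Y\le\nu(1+1/\Delta)-Z.$$
With $\sigma^2=2a$, we have $n\sigma^2+2\mathbb EY\le6\nu$. By Step 1, $Y\ge\nu(1-1/\Delta)$ with probability greater than $e^{-t}$. So (7) forces $\nu(1-1/\Delta)\le\mathbb EY+\sqrt{12\nu t}+t/3$, and hence
$$\mathbb EZ\le2\nu/\Delta+\sqrt{12\nu t}+t/3=o(V).$$

*Step 3: completing the cover.* By Markov's inequality and Definition 6, w.h.p. some typical set leaves at most $\gamma V/2$ data points uncovered. Adding these points gives a set whose neighborhoods cover $D$.

Finally, remove every non-core member of this set. For each point in its neighborhood that is not noise, insert one core point that covers it. By (5), we insert at most $\mathit{MinPts}\cdot V/\Delta^2=o(V)$ points. The result is a set of at most $q+\gamma V/2+o(V)$ core points that covers every point that is not noise. ♦

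### 4.3 The Number of Region Queries Made by DBRS

The next lemma implies Theorem 1(3).

**Lemma 6** Let $Q$ be the number of region queries made by DBRS on a uniform dataset with $1\le\mathit{MinPts}\le\Delta/2$. For every norm,
$$\big|\mathbb EQ/V-\ln(1+\Delta)\big|\le(1+\Delta)^3\big(e^{-d/16}+e^{-\Delta/8}\big).$$

Proof: Give the data points independent uniform times in $[0,\Delta]$. Picking unclassified points at random is equivalent to picking them in order of time. A point is then queried exactly when it has no earlier neighbor that is a queried core point. By the Mecke formula, $\mathbb EQ=V\int_0^\Delta p(t)\,dt$, where $p(t)$ is the probability that an extra point at the origin with time $t$ is queried.

Define a recursive test. When called at $z$, it calls itself at the earlier neighbors of $z$, in increasing order of time. It returns *false* as soon as one of these calls returns *true*, and it returns *true* if none does. If all called points are core points, then by induction on time it returns *true* exactly when $z$ is queried.

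First run the test on a random tree whose root has time $t$. The children of a vertex at $z$ form an independent Poisson process of unit intensity on $(z+B)\times[0,\Delta]$. Let $\pi(t)$ be the probability of the answer *true*, and let $C(t)\le e^t$ be the expected number of calls. An earlier child with time $s$ is called with probability $\pi(s)$. Thus
$$\pi(t)=\exp\Big(-\int_0^t\pi(s)\,ds\Big),\qquad C(t)=1+\int_0^t\pi(s)C(s)\,ds.$$
The solutions are $\pi(t)=1/(1+t)$ and $C(t)=1+t$.

Say that a vertex is *generated* if it is the root or a child of a called vertex. Whether a vertex is called does not depend on its own children. So the number $G$ of generated vertices satisfies $\mathbb EG\le1+\Delta(1+\Delta)\le(1+\Delta)^2$. For the same reason, the probability that some called vertex has fewer than $\Delta/2$ children is at most $(1+\Delta)e^{-\Delta/8}$.

Now couple the tree with the dataset. At each call, keep as data points those children that lie outside the balls of all previously called vertices. At the end, fill the part of $T$ outside all these balls with an independent Poisson process. This produces a uniform dataset. The tests on the tree and on the dataset agree unless two distinct generated vertices that are not adjacent in the tree lie within distance *Eps*.

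The displacements along tree edges are independent of the shape of the tree and of the times. The difference of two vertices at tree distance $k\ge2$ has density $K^{k-2}I$, whose $L^2$ norm is at most $\sqrt\omega$. It therefore lies in $B$ with probability at most $\sqrt\omega$. So the coupling fails with probability at most
$$\mathbb E\min(1,G^2\sqrt\omega)\le\omega^{1/4}\,\mathbb EG\le(1+\Delta)^2e^{-d/16}.$$
Hence $|p(t)-1/(1+t)|\le(1+\Delta)^2(e^{-d/16}+e^{-\Delta/8})$. Integrating over $t$ completes the proof. ♦

## 5. An Extremely Dense Cluster

Theorem 1 allows $\ln\Delta$ to be a small multiple of $d$. The following example shows that it cannot be extended, for all norms, to $\ln\Delta=O(d\ln d)$.

**Theorem 3** For the maximum norm, with $\mathit{MinPts}=1$ and $\Delta=d^{2d+2}$, there are uniform datasets that w.h.p. have at most $(1+o(1))V$ skeletal points, while DBRS makes at least $(d/50-o(1))V$ queries in expectation.

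Proof: Let $B=[-\frac12,\frac12]^d$, and let $T$ be the cubical torus of side $3(1-d^{-2})$. Divide $T$ into $3^d=(1+o(1))V$ cubical cells of side $1-d^{-2}$. A data point in the central cube of side $d^{-2}$ of a cell covers the whole cell. Each central cube is empty with probability $e^{-d^2}$, so w.h.p. none is empty. This gives the bound on the skeletal points.

For DBRS, use the times from the proof of Lemma 6. Since $\mathit{MinPts}=1$, the queries up to time $e^{d/50}$ are exactly those made on a uniform dataset of intensity $e^{d/50}$. By Lemma 6, their expected number is $(d/50+o(1))V$. ♦

## 6. Conclusion

We compared DBRS with the best possible choice of query points on one uniform cluster in high dimension. Under the assumptions of Theorem 1, the best choice saves $2\ln\ln\Delta+o(1)$ of the $\ln\Delta+o(1)$ queries that DBRS makes per neighborhood volume. This is true for every norm, because the dataset contains no subset that covers space noticeably better than a random one.

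The results have several limitations. They are asymptotic, the datasets have exponentially many points in $d$, and the constant $1/4000$ is too small to give numerical predictions in practical dimensions. The lower bound concerns queries of radius *Eps* centered at data points. We also count only the queries needed to retrieve a cluster, and do not study whether the retrieved neighborhoods are merged correctly.

Two questions remain. The first is where, for the maximum norm, random selection stops being nearly optimal between $\ln\Delta=d/4000$ and $\ln\Delta=(2d+2)\ln d$. The second is whether an efficient algorithm can achieve the full saving, since Section 4.2 proves only that a suitable set exists.
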